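\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The modified Newton method for multilinear PageRank is minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilinear PageRank vector solves a polynomial system given by a stochastic tensor of order $m$ and a damping factor $\alpha$. For $m=3$ and $\alpha<1/2$, Guo proved the monotone convergence of a Newton iteration that reuses its Jacobian. We find the exact 1-norm error of this iteration for all $m\ge3$, all $\alpha\in(0,1)$ and all schedules of Jacobian updates. We then prove that no method, deterministic or randomized, has a smaller worst-case error with the same schedule of function and Jacobian evaluations. The upper and lower bounds are equal. We also determine the best schedule and, for $\alpha\le1/(m-1)$, the trade-off between the two kinds of evaluations up to absolute constants.

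\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, Newton--Shamanskii method, monotone convergence, minimax optimality.
\end{abstract}

\section{Introduction}
PageRank scores the states of a Markov chain by the long-run behaviour of a surfer who follows the chain with probability $\alpha$ and otherwise restarts from a stochastic vector $v$. Gleich, Lim and Yu \cite{GLY} introduced a version for chains with memory. Given a stochastic tensor $P$ of order $m\ge3$ and dimension $n$, and $\alpha\in(0,1)$, a \emph{multilinear PageRank vector} is a stochastic solution of
\begin{equation}\label{mpr}
x=\alpha Px^{m-1}+(1-\alpha)v .
\end{equation}

For $m=3$ and $\alpha<1/2$, Newton's method started at zero converges quadratically, and its residual obeys a scalar recurrence \cite{GLY}. Meini and Poloni \cite{MP} used the sum of the entries to relate the stochastic solutions to the minimal nonnegative solution for $m=3$ and every $\alpha$. Boubekraoui and Tahiri \cite{BT} treated Newton's method for every order when $\alpha<1/(m-1)$. There is also a general theory of Newton's method for polynomial systems with nonnegative coefficients \cite{EKL,ESY}.

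To save factorizations, Guo \cite{Guo} keeps the $i$th Jacobian for $n_i$ steps, as in Shamanskii's method \cite{Sham}. Theorem 3.1 of \cite{Guo} states that the iterates increase to a solution when $m=3$ and $\alpha<1/2$. It gives no rate, and the choice of the $n_i$ is left open there. (The classical choice, due to Brent \cite{Brent}, is based on the local order of convergence.) Extrapolation and Newton--Krylov methods have since been proposed for \eqref{mpr} \cite{CRT,BT}. To our knowledge, it was not known whether any method can improve on the Newton or modified Newton method in the worst case.

Lower bounds for methods that use derivatives are known in other settings. These include second-order convex optimization \cite{ASS}, fixed points of smooth contractions \cite{JR}, and optimization with infrequent Hessians \cite{Wu,Zhang}, as used in \cite{DCJ}. Those bounds concern classes of general smooth functions. They do not apply to \eqref{mpr}, where the map is a polynomial of fixed degree with stochastic coefficients.

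In this paper we prove the following.
\begin{itemize}
\item For every order, damping factor and update schedule, the modified Newton iterates converge monotonically to the minimal nonnegative solution. Their 1-norm distance to each PageRank vector is given exactly by a scalar recurrence (Theorem \ref{thm:mono}). This part extends the summation arguments of \cite{GLY,Guo,MP,BT}.
\item Our main result is that, for the starting point zero, this distance is the least worst-case error of \emph{any} method with the same schedule of evaluations. For deterministic methods that make $N$ evaluations, dimension $O(N^3)$ suffices for the lower bound (Theorem \ref{thm:det}). In larger dimensions it also holds for deterministic methods that choose their schedule adaptively, and for randomized methods with a fixed schedule (Theorems \ref{thm:det} and \ref{thm:rand}).
\item The best $n_i$ are given by a scalar recursion that does not involve the tensor. For $\alpha\le1/(m-1)$, we find up to absolute constants how many evaluations are needed for error $\eps$ when only $K$ Jacobians are allowed (Theorem \ref{thm:trade}).
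\end{itemize}

Inequalities between vectors or matrices are entrywise. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector and $\|\cdot\|_F$ for the Frobenius norm. We put $d=m-1\ge2$ and regard $P$ as a $d$-linear map with values in $\R^n$. The vector $P(e_{j_1},\dots,e_{j_d})$ is the \emph{column} with \emph{indices} $j_1,\dots,j_d$, and $P$ is stochastic if all its columns are.

Section 2 describes the iteration and the methods with which it is compared. Section 3 contains the proofs. Section 4 compares the error formula with published computations, and Section 5 concludes.

\section{The Modified Newton Method}
Averaging $P$ over the permutations of its $d$ arguments does not change \eqref{mpr}, so we assume that $P$ is symmetric in them. Put
\[
\G(x)=\alpha P(x,\dots,x)+(1-\alpha)v,\qquad \F(x)=x-\G(x).
\]
The Jacobians are $\G'_x=\alpha d\,P(x,\dots,x,\cdot)$ and $\F'_x=I-\G'_x$.

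A \emph{schedule} is a set $J$ of positive integers, the steps at which the Jacobian is updated. For $t\ge0$ let
\[
\tau(t)=\max\{j\in J\cup\{0\}: j\le t\}.
\]

\medskip
\noindent\textbf{Modified Newton Algorithm.} Given $x_0$ and $J$, compute
\begin{equation}\label{mn}
x_{t+1}=x_t-(\F'_{x_{\tau(t)}})^{-1}\F(x_t),\qquad t=0,1,\dots
\end{equation}

Suppose that we stop at $x_{N+1}$ and that $J\cap[1,N]=\{t_1<\dots<t_K\}$. With $t_0=0$ and $t_{K+1}=N+1$, the \emph{phase lengths} $n_i=t_{i+1}-t_i$, $0\le i\le K$, are the parameters used in \cite{Guo}. Newton's method has $n_i=1$ for all $i$.

We compare \eqref{mn} with the following class. Fix an integer $r\ge1$. A \emph{method} knows $n,d,\alpha,v$ and learns about $P$ in $N\ge1$ rounds. In round $t$ it chooses a subspace $Z_t\subseteq\R^n$ of dimension at most $r$, depending on all earlier answers.
\begin{itemize}
\item In a \emph{function round} it receives $P(z_1,\dots,z_d)$ for all $z_i\in Z_t$.
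\item In a \emph{Jacobian round} it receives the matrix $P(z_1,\dots,z_{d-1},\cdot)$ for all $z_i\in Z_t$.
\end{itemize}
It then outputs a vector in $\R^n$. There is no limit on its arithmetic or memory, and the vectors it uses may have entries of either sign. A function round gives $\F(z)$ and $\F'_zy$ for $y,z\in Z_t$, and a Jacobian round also gives the whole matrix $\F'_z$. The class therefore contains extrapolation, Newton--GMRES and quasi-Newton methods, with or without normalization.

A method \emph{follows} $J$ if its Jacobian rounds are those with $t\in J$. Its \emph{error} is the 1-norm distance from its output to the set of PageRank vectors, which is nonempty by Brouwer's theorem. For a randomized method, always assumed measurable, we take the expected distance. The \emph{worst-case error} is the supremum over $n$, $P$ and $v$, with $d$ and $\alpha$ fixed.

If $x_0=0$, then $\F'_{x_0}=I$ and $x_1=(1-\alpha)v$ are known without access to $P$. In that case $x_{N+1}$ is the output of an $N$-round method that follows $J$, with $r=1$.

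\section{Convergence Analysis}
\subsection{Preliminaries}
Let $g(s)=\alpha s^d+1-\alpha$. Since $P$ is stochastic,
\begin{equation}\label{sums}
e^T\G(x)=g(e^Tx),\qquad e^T\G'_x=g'(e^Tx)\,e^T .
\end{equation}
The function $f(s)=g(s)-s$ is strictly convex on $[0,\infty)$, with $f(0)>0$ and $f(1)=0$. Let $q$ be its smallest positive zero. Then $f>0$ and $g'<1$ on $[0,q)$, and $q=1$ if and only if $\alpha\le1/d$.

The coefficients of $\G$ are nonnegative. Hence, for $0\le z\le x$ and $h\ge0$,
\begin{equation}\label{convex}
\G(z)\le\G(x),\qquad \G(x+h)\ge\G(x)+\G'_xh\ge\G(x)+\G'_zh .
\end{equation}
Call $x$ \emph{admissible} if $x\ge0$, $\F(x)\le0$ and $g'(e^Tx)<1$. The zero vector is admissible. So is every starting vector allowed in \cite[Theorem 3.1]{Guo}.

\begin{lemma}\label{lem:below}
If $x$ is admissible, then $e^Tx\le q$, and $x\le y$ for every nonnegative solution $y$ of \eqref{mpr}.
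\end{lemma}
\begin{proof}
The function $f$ is strictly decreasing on $[0,e^Tx]$, and $f(e^Tx)\ge0$ by \eqref{sums}. So $e^Tx\le q$.

Let $z=\min(x,y)$ entrywise. Then $x-y\le\G(x)-\G(y)\le\G(x)-\G(z)$, and the last vector is nonnegative. Thus $x-z=\max(x-y,0)\le\G(x)-\G(z)$. Summing the entries gives
\[
e^T(x-z)\le g(e^Tx)-g(e^Tz)\le g'(e^Tx)\,e^T(x-z).
\]
Since $g'(e^Tx)<1$, we get $x=z$.
\end{proof}

\subsection{Monotone convergence and the exact error}
\begin{lemma}\label{lem:step}
Let $x$ be admissible and $0\le z\le x$. Then $y=x-(\F'_z)^{-1}\F(x)$ is defined and admissible, and $y-x\ge-\F(x)\ge0$. If $e^Tx<q$, then $e^Ty<q$.
\end{lemma}
\begin{proof}
The matrix $\G'_z$ is nonnegative with column sums $g'(e^Tz)<1$, so $(\F'_z)^{-1}=\sum_{k\ge0}(\G'_z)^k\ge I$. Hence $h=y-x\ge-\F(x)\ge0$. By \eqref{convex}, $\G(y)\ge\G(x)+\G'_zh=y$.

Put $s=e^Tx$. By \eqref{sums},
\[
e^Th=\frac{f(s)}{1-g'(e^Tz)}\le\frac{f(s)}{-f'(s)} .
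\]
If $s=q$, then $h=0$. If $s<q$, strict convexity gives $0=f(q)>f(s)+f'(s)(q-s)$, so $e^Ty<q$. In both cases $g'(e^Ty)<1$.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $d\ge2$ and $\alpha\in(0,1)$, let $J$ be any schedule, and let $x_0$ be admissible. Define
\begin{equation}\label{scalar}
s_0=e^Tx_0,\qquad s_{t+1}=s_t+\frac{g(s_t)-s_t}{1-g'(s_{\tau(t)})}.
\end{equation}
The iterates \eqref{mn} are defined and increase to the minimal nonnegative solution of \eqref{mpr}, whose entries sum to $q$. For every PageRank vector $x^*$,
\begin{equation}\label{exact}
\|x^*-x_t\|_1=1-s_t,\qquad \|\F(x_t)\|_1=g(s_t)-s_t .
\end{equation}
If $\alpha\le1/d$, the limit is the unique PageRank vector.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:step} and induction, the iterates are admissible and increasing. By Lemma \ref{lem:below} they are bounded, so they converge. The limit is a solution because $0\le-\F(x_t)\le x_{t+1}-x_t$. By Lemma \ref{lem:below} it is minimal. Its sum is a zero of $f$ in $[0,q]$, and so equals $q$.

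By \eqref{sums}, $e^Tx_t=s_t$. Since $x_t\le x^*$ and $\F(x_t)\le0$, this gives \eqref{exact}. If $q=1$, then \eqref{exact} shows that every PageRank vector is the limit.
\end{proof}

From now on $x_0=0$, so that $s_t<q$ for all $t$. We write
\[
\eps_N(J)=1-s_{N+1}
\]
for the error of the modified Newton method after $N$ rounds. It is the same on every instance.

\subsection{Optimality among deterministic methods}
We shall construct two instances that a given method cannot tell apart, and whose PageRank vectors put mass $\eps_N(J)$ on different states. Newton iterates are known to collect the derivation trees of bounded Strahler number; see \cite{ELS}. The following definition adapts the Strahler rule to a schedule.

A tuple $(a_1,\dots,a_d)\in\{1,\dots,N+1\}^d$ with maximum $a$ is \emph{passive} if exactly one entry exceeds $\tau(a-1)$. Otherwise at least two entries do, and the tuple is \emph{active}.

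\begin{lemma}\label{lem:layer}
Let the states be partitioned into levels $1,\dots,N+1$ and two further states $+$ and $-$, called sinks. For $a\le N+1$ let $u_a$ be a stochastic vector supported in level $a$. Let $v=u_1$, and let $u_{N+2}=e_\sigma$ for a sink $\sigma$. Suppose that the stochastic tensor $P$ has the following properties.
\begin{itemize}
\item[(i)] For a tuple with maximum $a\le N+1$, the vector $P(u_{a_1},\dots,u_{a_d})$ is $u_a$ if the tuple is passive, and $u_{a+1}$ if it is active.
\item[(ii)] A column with a sink among its indices is the average of $e_j$ over its sink indices $j$, counted with multiplicity.
\item[(iii)] If a column is positive at a state $j$ of level $a$, then either all its indices have level below $a$, except possibly one index equal to $j$, or some index has a level $b<a$ and lies outside the support of $u_b$.
\end{itemize}
Then \eqref{mpr} has exactly one stochastic solution, namely
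\begin{equation}\label{xsigma}
x^\sigma=\sum_{a=1}^{N+1}(s_a-s_{a-1})u_a+\eps_N(J)\,e_\sigma .
\end{equation}
\end{lemma}
\begin{proof}
By (i) and (ii), $\G(x^\sigma)$ is a convex combination of $u_1,\dots,u_{N+2}$. Fix $a\le N+1$. The coefficients of $u_1,\dots,u_a$ come from $(1-\alpha)v$, from all tuples with maximum below $a$, and from the passive tuples with maximum $a$. Their sum is
\[
1-\alpha+\alpha s_{a-1}^d+\alpha d\,s_{\tau(a-1)}^{d-1}(s_a-s_{a-1}),
\]
which equals $s_a$ by \eqref{scalar}. So $\G(x^\sigma)=x^\sigma$.

Let $y$ be a stochastic solution that agrees with $x^\sigma$ on the levels below $a$, and let $j$ have level $a$. Columns of the second kind in (iii) have weight zero in $\G(y)$. The $j$th equation therefore reads $y_j=A_j+c_jy_j$, where $A_j$ and $c_j$ depend only on the lower levels and $0\le c_j\le g'(s_{a-1})<1$. Hence $y_j=x^\sigma_j$. By induction, $y$ and $x^\sigma$ agree outside the sinks.

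Put $s=s_{N+1}$, so that $y_++y_-=1-s>0$. By (i) and (ii), the equation at the other sink is
\[
y_{-\sigma}=\alpha(1-s^d)\frac{y_{-\sigma}}{1-s}=\frac{1-g(s)}{1-s}\,y_{-\sigma}.
\]
Since $g(s)>s$, we get $y_{-\sigma}=0$, and $y=x^\sigma$.
\end{proof}

We hide the vectors $u_a$ with a resisting oracle, in the manner of Nemirovski and Yudin \cite{NY}. The usual orthogonal changes of basis would destroy nonnegativity. In their place we use the next lemma, an extreme point argument of the kind familiar from Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:vertex}
Let $0<h<p$ and $\theta=h/(p-h)$. Let $W\subseteq\R^p$ be a subspace of dimension at most $Q$ that contains $e$. Then some $w\in[-\theta,1]^p$ is orthogonal to $W$ and has at least $h-Q$ entries equal to $1$.
\end{lemma}
\begin{proof}
The polytope $[-\theta,1]^p\cap W^\perp$ contains $0$. Let $w$ be one of its vertices. At least $p-Q$ entries of $w$ lie in $\{-\theta,1\}$. If $\ell$ entries equal $1$, then $0=e^Tw\le\ell+Q-\theta(p-Q-\ell)$. Thus $\ell+Q\ge\theta p/(1+\theta)=h$.
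\end{proof}

\begin{theorem}\label{thm:det}
Let $d\ge2$, $\alpha\in(0,1)$ and $N,r\ge1$, and consider a deterministic $N$-round method.
\begin{itemize}
\item[(a)] If the method follows a fixed schedule $J$, there is an instance with a unique PageRank vector and $n\le2r(N+1)^3$ on which its error is at least $\eps_N(J)$.
\item[(b)] If it chooses the type of each round adaptively, there is an instance with a unique PageRank vector and $n\le2^Nr(N+2)^3$ on which its error is at least $\eps_N(J)$, where $J$ is the schedule it uses on that instance.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The states.} In case (b), the \emph{labels} are the integer pairs $(a,k)$ with $0\le k<a\le N+1$. A label $(a,k)$ with $a\le N$ has $\nu=2$ \emph{successors}, $(a+1,k)$ and $(a+1,a)$. In case (a) we keep only the labels $(a,\tau(a-1))$, and for $a\le N$ there is $\nu=1$ successor, $(a+1,\tau(a))$. Put
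\[
Q=rN+1,\quad h_1=1,\quad h_{a+1}=\nu h_a+Q,\quad p=2h_{N+1},\quad \theta_a=\frac{h_a}{p-h_a}.
\]
Then $0<\theta_1<\dots<\theta_{N+1}=1$. For each label $(a,k)$ take a block of $p$ states of level $a$, and add two sinks. In case (a), $n=2(N+1)(1+NQ)+2$. In case (b), $h_{N+1}\le2^N(Q+1)$ and $n=(N+1)(N+2)h_{N+1}+2$. These give the stated bounds on $n$.

\emph{A base tensor.} Define each column of $P_0$ by the first rule that applies.
\begin{enumerate}
\item If some index is a sink, use Lemma \ref{lem:layer}(ii).
\item If one index $j$ has label $(a,k)$ and all the others have level at most $k$, the column is $e_j$.
\item Otherwise let $(a,k)$ be the lexicographically largest label of an index. The column is uniform on the union of the successor blocks of $(a,k)$ if $a\le N$, and uniform on the sinks if $a=N+1$.
\end{enumerate}

\emph{The answers.} As the method runs, its schedule becomes known. Let $B_a$ be the block with label $(a,\tau(a-1))$, and let $\bar u_a$ be the uniform vector that rule 3 assigns to this label. The block $B_{t+1}$ is a successor of $B_t$, and is known once the type of round $t$ is announced.

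Let $w_1$ be the indicator vector of $B_1$, and let $v=u_1=w_1/p$. When the method announces $Z_t$ and the type of round $t$, apply Lemma \ref{lem:vertex} on the block $B_{t+1}$, with $h=h_{t+1}$ and with $W$ spanned by the restrictions of $e,Z_1,\dots,Z_t$ to that block. Extend the resulting vector by zero. This gives $w_{t+1}$, supported in $B_{t+1}$, such that
\begin{equation}\label{orth}
w_{t+1}\perp Z_1+\dots+Z_t,\qquad -\theta_{t+1}e\le w_{t+1}\le e,
\end{equation}
and at least $\nu h_t$ of its entries equal $1$. Let $u_{t+1}$ be uniform on the states where $w_{t+1}$ equals $1$. Define
\[
D_a(z_1,\dots,z_d)=\Bigl(\sum\ \prod_{i=1}^d w_{a_i}^Tz_i\Bigr)(u_{a+1}-\bar u_a),
\]
where the sum is over the active tuples $(a_1,\dots,a_d)$ with maximum $a$. At this point $D_1,\dots,D_t$ are determined. We answer round $t$ according to $P_0+D_1+\dots+D_t$.

After round $N$, put $u_{N+2}=e_\sigma$ for either sink $\sigma$, and let
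\[
P^\sigma=P_0+D_1+\dots+D_{N+1}.
\]
This tensor is symmetric, and only $D_{N+1}$ depends on $\sigma$.

\emph{The answers agree with both tensors.} Let $a>t$. Every product in $D_a$ has a factor $w_a^Tz_i$, so $D_a$ vanishes on $Z_t^d$ by \eqref{orth}. If $t$ is a Jacobian round, then $\tau(a-1)\ge t$. An active tuple with maximum $a$ then has two entries above $t$, and one of them is among its first $d-1$ entries. So $D_a$ vanishes on $Z_t^{d-1}\times\R^n$. In either case the terms left out do not affect the answer in round $t$.

\emph{The tensors are stochastic.} Each $D_a$ has column sums zero. A column of $P^\sigma$ can differ from that of $P_0$ only if its indices satisfy $j_i\in B_{a_i}$ for an active tuple, with maximum $a$, say. It then equals
\begin{equation}\label{column}
(1-c)\bar u_a+c\,u_{a+1},\qquad c=\prod_{i=1}^d(w_{a_i})_{j_i}\in[-\theta_a,1].
\end{equation}
This is nonnegative if $c\ge0$. If $a=N+1$, its entries at the sinks are $(1\pm c)/2\ge0$. Let $c<0$ and $a\le N$. Only the entries in the support of $u_{a+1}$ need checking, and they are at least
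\[
\frac{1+|c|}{\nu p}-\frac{|c|}{\nu h_a}=\frac{h_a-|c|(p-h_a)}{\nu ph_a}\ge0 .
\]

\emph{The error.} On the supports of the $u_{a_i}$ we have $c=1$ in \eqref{column}. Together with rule 2, this gives property (i) of Lemma \ref{lem:layer}. Property (ii) is rule 1. Property (iii) holds because every other column either follows rule 2 or is supported in the sinks or in a level above all its indices. So $x^\sigma$ in \eqref{xsigma} is the unique PageRank vector of $P^\sigma$. The method has the same output for both values of $\sigma$, and $\|x^+-x^-\|_1=2\eps_N(J)$. For one of them its error is at least $\eps_N(J)$.
\end{proof}

\subsection{Optimality among randomized methods}
Against a randomized method the instance has to be drawn in advance. The answers are exact real numbers, so even a small dependence on $\sigma$ could reveal it. We mask this dependence with random columns that do not affect the solution. The rounds are then removed one at a time, as in round elimination arguments \cite{MNSW}.

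We need a standard estimate. Let $\omega\ge0$ be smooth and compactly supported on a Euclidean space, with $\int\omega^2=1$. Let $\xi_1,\dots,\xi_M$ be independent with density $\omega^2$. For fixed vectors $h_i$, the total variation distance satisfies
\begin{equation}\label{shift}
d_{TV}\bigl((\xi_i)_i,(\xi_i+h_i)_i\bigr)\le\|\nabla\omega\|_{L^2}\Bigl(\sum_i\|h_i\|_2^2\Bigr)^{1/2}.
\end{equation}
Indeed, total variation is at most the $L^2$ distance between the square roots of the densities, the square of that distance is subadditive over independent coordinates, and $\|\omega(\cdot-h)-\omega\|_{L^2}\le\|h\|_2\|\nabla\omega\|_{L^2}$.

\begin{theorem}\label{thm:rand}
Let $d\ge2$, $\alpha\in(0,1)$ and $N,r\ge1$, and let $J$ be a schedule. Among all randomized $N$-round methods that follow $J$, the least worst-case error is exactly $\eps_N(J)$, and the modified Newton method attains it. This remains true if only instances with a unique PageRank vector are allowed.
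\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:mono}. For the lower bound, fix $\eta\in(0,1)$.

\emph{A random instance.} Integers $p_1>\dots>p_{N+1}=1$ will be chosen below, from the last to the first. The states are $U_1=\{1,\dots,p_1\}$ and two sinks. Put $i_t=\min U_t$, and for $t\le N$ let $U_{t+1}$ be a uniformly random subset of $U_t\setminus\{i_t\}$ of size $p_{t+1}$. For $t\le N$, level $t$ consists of $i_t$ and the \emph{decoys}
\[
C_t=U_t\setminus(U_{t+1}\cup\{i_t\}).
\]
Level $N+1$ is $\{i_{N+1}\}$. Let $i_{N+2}=\sigma$ be an independent uniform sink. Put $u_a=e_{i_a}$, $v=e_1$ and $I_k=\{i_1,\dots,i_k\}$, with $I_0=\emptyset$.

Identify the stochastic vectors supported in $U_{t+1}\cup\{+,-\}$ with a standard simplex by listing $U_{t+1}$ in increasing order. On its affine hull fix a function $\omega_t$ as in \eqref{shift}, supported inside the simplex and depending only on $p_{t+1}$. Define each column of $P$ by the first rule that applies.
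\begin{enumerate}
\item If some index is a sink, use Lemma \ref{lem:layer}(ii).
\item If one index $j$ has level $a$ and all the others lie in $I_{\tau(a-1)}$, the column is $e_j$.
\item If some index is a decoy, let $t$ be the least level of such an index. Draw the column with density $\omega_t^2$, independently for each multiset of indices. We call it a \emph{noise column of stage $t$}.
\item Otherwise the column is $e_{i_{a+1}}$, where $a$ is the largest level of an index.
\end{enumerate}
Rules 2 and 4 give property (i) of Lemma \ref{lem:layer}. Their columns satisfy the first alternative in (iii), and the noise columns satisfy the second. So $x^\sigma$ is the unique PageRank vector.

Let $H_t$ consist of $U_1,\dots,U_t$ and the noise columns of stages below $t$. Let $\pi_t$ be the supremum of the probability of guessing $\sigma$, over randomized procedures that are given $H_t$ and perform only rounds $t,\dots,N$, of the types prescribed by $J$. Since $H_{N+1}$ is independent of $\sigma$, we have $\pi_{N+1}=1/2$. We show that
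\begin{equation}\label{elim}
\pi_t\le\pi_{t+1}+2\eta\qquad(1\le t\le N)
\end{equation}
if $p_t$ is large enough in terms of $p_{t+1},N,d,r,\eta$.

\emph{The columns not determined by $H_{t+1}$.} Fix $t$. Call a column \emph{open} if all its indices lie in $I_t\cup U_{t+1}$, at least one lies in $U_{t+1}$, and at least two lie outside $I_{\tau(t)}$. Indices are counted with multiplicity.

Every other column is determined by $H_{t+1}$. This is clear if it has a sink index, or if all its indices lie in $I_t$. If it has no sink index and its lowest decoy has level $b\le t$, then rule 2 applies exactly when all the other indices lie in $I_{\tau(b-1)}$, and otherwise it is noise of stage $b$. In the remaining case one index $j$ lies in $U_{t+1}$ and the others lie in $I_{\tau(t)}$, so the column is $e_j$ by rule 2.

By rules 2--4, open columns are supported in $U_{t+1}\cup\{+,-\}$. Let $\bar P$ be obtained from $P$ by replacing each open column with the uniform vector on that set, and put $E=P-\bar P$. Then $\bar P$ is determined by $H_{t+1}$. The columns of $E$ sum to zero, only its open columns can be nonzero, and $\|E\|_F\le2(N+p_{t+1})^{d/2}$. Choose $\zeta\in(0,1/2]$, and then $p_t$, so that
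\begin{equation}\label{choice}
2\|\nabla\omega_t\|_{L^2}\bigl((1+2\zeta)^d-1\bigr)(N+p_{t+1})^{d/2}\le\eta,\qquad
\frac{rp_{t+1}}{p_t-1}\le\eta\zeta^2 .
\end{equation}

\emph{A change of variables.} Consider a procedure that is given $H_t$. Its first subspace $Z_t$ depends only on $H_t$ and its random seed. Given these, $U_{t+1}$ is still uniform. Let the columns of $Y$ be an orthonormal basis of the restriction of $Z_t$ to the coordinates $U_t\setminus\{i_t\}$. Split $Y$ into its rows $Y_U$ in $U_{t+1}$ and $Y_C$ in $C_t$. The expectation of $\|Y_U\|_F^2$ is at most $rp_{t+1}/(p_t-1)$. By Markov's inequality, the event $\Omega=\{\|Y_U\|_F\le\zeta\}$ has probability at least $1-\eta$.

On $\Omega$, the eigenvalues of $Y_C^TY_C=I-Y_U^TY_U$ are at least $3/4$, and we put
\[
A=Y_U(Y_C^TY_C)^{-1}Y_C^T .
\]
Outside $\Omega$, or if the restriction of $Z_t$ is zero, put $A=0$. Regard $A$ as an $n\times n$ matrix whose nonzero rows lie in $U_{t+1}$ and whose nonzero columns lie in $C_t$, and let $L=I-A$. Then $\|A\|_2\le2\zeta$. On $\Omega$, the vector $Lz$ vanishes on $U_{t+1}$ for every $z\in Z_t$. Define
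\begin{equation}\label{Ptilde}
\widetilde P(z_1,\dots,z_d)=\bar P(z_1,\dots,z_d)+E(Lz_1,\dots,Lz_d).
\end{equation}

\emph{The laws of $P$ and $\widetilde P$ are close.} Expand $L=I-A$ in \eqref{Ptilde}. A column of $\widetilde P-P$ can be nonzero only if its indices arise from those of an open column by replacing one or more indices in $U_{t+1}$ with elements of $C_t$. Such a column has no sink index, its lowest decoy has level $t$, and two of its indices lie outside $I_{\tau(t)}\supseteq I_{\tau(t-1)}$. It is therefore a noise column of stage $t$.

The tensor $\widetilde P-P$ is symmetric. Its columns sum to zero and are supported in $U_{t+1}\cup\{+,-\}$, and
\[
\|\widetilde P-P\|_F\le\bigl((1+2\zeta)^d-1\bigr)\|E\|_F .
\]
It depends only on $A$ and $E$, and neither of these depends on the noise of stage $t$. Condition on all the randomness except that noise. Then $\widetilde P$ arises from $P$ by a fixed translation of the noise columns of stage $t$. By \eqref{shift} and \eqref{choice}, running the procedure on $\widetilde P$ instead of $P$ changes its probability of success by at most $\eta$. (On answers that no stochastic tensor produces, we let it continue in any fixed way.)

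\emph{Simulation without round $t$.} A procedure that is given $H_{t+1}$ can draw the seed and compute $Z_t$, $L$ and $\bar P$. Suppose that $\Omega$ holds. Every open column has an index in $U_{t+1}$, so the last term of \eqref{Ptilde} vanishes on $Z_t^d$. If $t\in J$, then $\tau(t)=t$ and every open column has two such indices, so that term vanishes on $Z_t^{d-1}\times\R^n$. Hence the answer of $\widetilde P$ in round $t$ is that of $\bar P$.

Since $E=P-\bar P$, the answer of $\widetilde P$ in a later round with subspace $Z$ can be computed from one round of the same type on $P$, with subspace $LZ$. So on $\Omega$ the whole run on $\widetilde P$ can be reproduced using rounds $t+1,\dots,N$. This proves \eqref{elim}, and hence $\pi_1\le1/2+2N\eta$.

\emph{The error.} Let $y$ be the output of a method that follows $J$. Write $\eps=\eps_N(J)$ and identify $\sigma$ with $\pm1$. Let $X$ be the point of $[-1,1]$ nearest to $(y_+-y_-)/\eps$. Then
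\[
\|y-x^\sigma\|_1\ge|\eps-\sigma(y_+-y_-)|\ge\eps(1-\sigma X).
\]
Guessing $+$ with probability $(1+X)/2$ succeeds with probability $(1+\mathbb E[\sigma X])/2$, so $\mathbb E[\sigma X]\le4N\eta$. On some instance the expected error is therefore at least $(1-4N\eta)\eps$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

For $\alpha>1/d$ we have $\eps_N(J)>1-q>0$ for all $N$ and $J$. So no number of rounds independent of $n$ guarantees error $1-q$, even if the PageRank vector is known to be unique. Thus $\alpha\le1/d$ is exactly the range in which these methods can converge uniformly in the dimension.

\subsection{The choice of the schedule}
It remains to estimate and minimize $\eps_N(J)$. For $\alpha\le1/d$ put $\gamma=1-\alpha d$ and $\beta=\alpha d(d-1)/2$, and define the decreasing function
\[
\kappa(\eps)=\frac{\log\bigl(1+\gamma/(\beta\eps)\bigr)}{-\log(1-\gamma)}\quad(\gamma>0),\qquad
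\kappa(\eps)=\frac1{\beta\eps}\quad(\gamma=0).
\]

\begin{lemma}\label{lem:rate}
If $\alpha\le1/d$ and the phase lengths are $n_0,\dots,n_K$, then
\[
\prod_{i=0}^K\Bigl(1+\frac{n_i}3\Bigr)\le\kappa(\eps_N(J))\le\prod_{i=0}^K(1+3n_i).
\]
\end{lemma}
\begin{proof}
By continuity in $\alpha$ we may assume $\gamma>0$. Put $\delta_t=1-s_t$, $\lambda=-\log(1-\gamma)$ and
\[
\Lambda(\delta)=\log\Bigl(1+\frac{\gamma}{\beta\delta}\Bigr),\qquad
\chi(\delta)=\alpha\bigl((1-\delta)^d-1+d\delta\bigr).
\]
Fix $t\ge1$. Write $\delta=\delta_t$, $\bar\delta=\delta_{\tau(t)}$, $A=\chi'(\bar\delta)$ and $b=\chi(\delta)/\delta$. Then \eqref{scalar} reads $\delta_{t+1}=\delta(A-b)/(\gamma+A)$, and substitution gives
\begin{equation}\label{incr}
\Lambda(\delta_{t+1})-\Lambda(\delta_t)=\log\Bigl(1+\frac{\gamma}{A-b}\cdot\frac{\gamma+b}{\gamma+\beta\delta}\Bigr).
\end{equation}
We have $\delta\le\delta_1=\alpha\le1/d$. On $[0,1/d]$, the function $\chi''(u)=2\beta(1-u)^{d-2}$ satisfies
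\[
2\beta\max\{1/3,\,1-du\}\le\chi''(u)\le2\beta .
\]
Integrating twice gives $\frac23\beta\delta\le b\le\beta\delta$. So the last fraction in \eqref{incr} lies in $[2/3,1]$.

Suppose that $\tau(t)\ge1$, so that $\delta\le\bar\delta\le1/d$. Since $\chi(u)/u$ is increasing,
\[
2\beta\bar\delta\ge A-b\ge\chi'(\bar\delta)-\frac{\chi(\bar\delta)}{\bar\delta}
=\frac1{\bar\delta}\int_0^{\bar\delta}u\chi''(u)\,\mathrm du\ge\frac{\beta\bar\delta}3 .
\]
By concavity of the logarithm, \eqref{incr} lies between $\Lambda(\bar\delta)/3$ and $3\Lambda(\bar\delta)$. So phase $i\ge1$ multiplies $\Lambda$ by a factor between $1+n_i/3$ and $1+3n_i$.

Suppose that $\tau(t)=0$, and put $c=\alpha d$. Then $A=c$ and $b\le\beta\alpha\le c/2$. As $\lambda=\log(1+\gamma/c)$, the increment \eqref{incr} lies between $2\lambda/3$ and $2\lambda$. Also $c^2/4\le\beta\alpha\le c^2/2$, whence
\[
c^{-2}\le1+\frac{2(1-c)}{c^2}\le1+\frac{\gamma}{\beta\alpha}\le\frac{(2-c)^2}{c^2}\le c^{-4}.
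\]
Thus $2\lambda\le\Lambda(\delta_1)\le4\lambda$, and so $1+n_0/3\le\Lambda(\delta_{n_0})/\lambda\le1+3n_0$. Multiplying the bounds for all phases proves the lemma, because $\kappa=\Lambda/\lambda$.
\end{proof}

Let $\Phi_\ell(s)$ be the result of $\ell$ steps of \eqref{scalar} started at $s$, with the derivative kept at $s$. Define
\begin{equation}\label{dp}
S_0(M)=\Phi_M(0),\qquad S_k(M)=\max_{1\le\ell\le M-k}\Phi_\ell\bigl(S_{k-1}(M-\ell)\bigr)\quad(1\le k<M).
\end{equation}

\begin{theorem}\label{thm:trade}
Consider methods with at most $K$ Jacobian rounds that are either deterministic, with an adaptive schedule, or randomized, with a fixed schedule.
\begin{itemize}
\item[(a)] For $\alpha\in(0,1)$ and $K\le N$, the least worst-case error after $N$ rounds is $1-S_K(N+1)$. It is attained by the modified Newton method whose phase lengths are the maximizers in \eqref{dp}.
\item[(b)] For $m=3$ and $\alpha=1/2$, this error is $\prod_{i=0}^Kc_{n_i}$, where $c_0=1$, $c_{\ell+1}=c_\ell-c_\ell^2/2$, and the $n_i$ sum to $N+1$ and differ by at most one.
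\item[(c)] For $\alpha\le1/d$ and $0<\eps<\alpha$, the least number $N(\eps,K)$ of rounds that guarantees error at most $\eps$ satisfies
\[
\frac T3-1\le N(\eps,K)\le6T,\qquad T=(K+1)\bigl(\kappa(\eps)^{1/(K+1)}-1\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Theorems \ref{thm:mono}--\ref{thm:rand}, the least worst-case error is the minimum of $\eps_N(J)$ over $J\subseteq\{1,\dots,N\}$ with $|J|\le K$.

(a) On $0\le\bar s\le s<q$, the expression $s+f(s)/(1-g'(\bar s))$ is nondecreasing in $\bar s$. Its derivative in $s$ is $(g'(s)-g'(\bar s))/(1-g'(\bar s))\ge0$. By induction, enlarging $J$ does not decrease any $s_t$, so we may take $|J|=K$. For the same reason each $\Phi_\ell$ is nondecreasing. Maximizing over the length of the last phase then gives \eqref{dp}.

(b) Here $\delta_t=1-s_t$ satisfies $\delta_{t+1}=\delta_t-\delta_t^2/(2\delta_{\tau(t)})$. So a phase of length $\ell$ multiplies the error by $c_\ell$. The ratio $c_{\ell+1}/c_\ell=1-c_\ell/2$ increases with $\ell$. If two lengths differ by two or more, moving one step from the longer phase to the shorter therefore decreases the product.

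(c) Suppose that $\eps_N(J)\le\eps$ and $|J|\le K$. Pad the list of phase lengths with zeros so that it has $K+1$ terms. Lemma \ref{lem:rate} and the inequality of arithmetic and geometric means give
\[
\kappa(\eps)\le\Bigl(1+\frac{3(N+1)}{K+1}\Bigr)^{K+1},
\]
that is, $N+1\ge T/3$.

For the upper bound, note that $\kappa(\eps)>\kappa(\alpha)\ge2$, and put $\xi=T/(K+1)>0$. If $\xi\ge1/6$, take $K+1$ phases of length $\lceil3\xi\rceil\le6\xi$. Otherwise take $\lceil6T\rceil\le K+1$ phases of length one, and use $(4/3)^{6T}\ge\exp(T)\ge\kappa(\eps)$. In both cases $N\le6T$, and Lemma \ref{lem:rate} gives $\eps_N(J)\le\eps$.
\end{proof}

Thus a single Jacobian lowers the number of rounds from order $\kappa$ to order $\sqrt\kappa$, and no number of Jacobians lowers it below order $\log\kappa$. For $m=3$ and $\alpha=1/2$, part (b) with $K=N$ shows that the error $2^{-N-1}$ of Newton's method cannot be improved.

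\section{Numerical Examples}
The experiments in \cite{Guo} use a random tensor with $m=3$ and $n=300$, the starting point zero, and $n_i=4$. By Theorem \ref{thm:mono}, in exact arithmetic the normalized residual used there is
\[
\mathrm{NRes}=\frac{g(s_t)-s_t}{g(s_t)+s_t}
\]
for every tensor. We evaluated only the recurrence \eqref{scalar}, and stopped at the first $t$ with $\mathrm{NRes}<10^{-11}$. Table \ref{tab} shows that this reproduces all six residuals and factorization counts in \cite[Table 1]{Guo}. As in that table, ``iter'' includes the Jacobian at zero.

\begin{table}[ht]
\centering
\caption{The scalar recurrence and the published computations}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
&&\multicolumn{3}{c|}{from \eqref{scalar}}&\multicolumn{2}{c|}{from \cite{Guo}}\\ \cline{3-7}
$\alpha$&Method&$t$&iter&NRes&iter&NRes\\ \hline
0.490&Newton&9&9&5.19e-13&9&5.19e-13\\
&modified Newton&17&5&8.79e-13&5&8.79e-13\\ \hline
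0.495&Newton&10&10&1.29e-13&10&1.29e-13\\
&modified Newton&19&5&3.11e-12&5&3.11e-12\\ \hline
0.499&Newton&12&12&3.07e-13&12&3.07e-13\\
&modified Newton&23&6&9.63e-12&6&9.63e-12\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
Started at zero, the modified Newton method has the same 1-norm error on every multilinear PageRank problem of a given order and damping factor. No method with the same schedule of evaluations can guarantee a smaller error, and the best schedule can be computed before the tensor is seen.

The lower bounds count evaluations and allow the dimension to grow with their number. They do not limit the arithmetic cost of algorithms that read the entries of $P$, and they leave room for faster convergence on small or structured tensors. We have not treated methods that randomize the schedule itself.

\end{document}
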